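\documentclass[pre,aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On the limits of the equivalence of Winfree and biharmonic Kuramoto-Daido models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Winfree and Kuramoto-Daido ensembles of infinitely many identical oscillators are compared at small but finite coupling $g$. We start from any nondegenerate partially synchronous rotating wave of a biharmonic Kuramoto-Daido model, and from any zero-mean biharmonic Winfree model that averages to it. We add to the forcing function a suitable, arbitrarily small third harmonic, which leaves the averaged model unchanged. We prove that there is then a sequence of coupling intervals, accumulating at $g=0$, in which no periodic partially synchronous state exists near the wave. Periodic states near the wave do exist there, but all of them consist of frequency-locked clusters. The size of the failure is determined by matching lower and upper bounds: the couplings below $g$ at which the wave has no counterpart have measure $\exp[-(\sigma+o(1))/(|\eta|g)]$. Here $g\eta$ is the drift of the oscillators relative to the wave and $\sigma$ is the analyticity width of their averaged motion.
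\end{abstract}

\maketitle

\section{Introduction}

Most of what is known about large populations of weakly coupled oscillators rests on averaging. Winfree's model \cite{Winfree} describes the interaction through two functions, a phase response curve and a forcing function. Averaging merges them into the single coupling function of a Kuramoto-Daido model \cite{Kuramoto,Daido}, which depends on phase differences only.

A demanding test of this reduction is self-consistent partial synchronization (SCPS). In this regime a continuous distribution of identical units produces a periodic mean field, whose frequency differs from that of the units. It was analysed by van Vreeswijk in leaky integrate-and-fire (LIF) networks \cite{vV}. Politi and Rosenblum \cite{PR} compared such a network with its Winfree and Kuramoto-Daido reductions and found nearly the same SCPS in all of them. They argued that the regime extends to arbitrarily weak coupling in each class, and that Winfree models sharing a coupling function should be equivalent. Two harmonics in the coupling function were later shown to be enough for SCPS \cite{CPR}.

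The most puzzling feature of SCPS is the apparent lack of frequency locking. Each unit is a periodically forced oscillator, yet Mohanty and Politi \cite{MP} saw no locking in the LIF model, even at rational frequency ratios. Reference~\cite{CPR} lists this among the general traits of the regime. In a Kuramoto-Daido model it follows from the invariance under phase shifts, which higher-order phase reductions \cite{LP,MNB} retain. A Winfree model has no such invariance.

For a single oscillator under a prescribed force, locking takes place in Arnold tongues \cite{Arnold61}, whose widths have been much studied \cite{Arnold83,Davie,AGG}. For analytic equations, the effects missed by averaging over one fast phase are exponentially small \cite{Neishtadt}. These results do not tell whether SCPS ever ceases to exist. Near a tongue the distribution deforms and thereby changes its own forcing. This feedback might carry the population past the tongue, so that every value of the coupling would still support SCPS. We are not aware of an earlier proof that it can fail to do so at arbitrarily weak coupling.

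In this paper we settle the question for the minimal model of Ref.~\cite{CPR}. For each of its nondegenerate waves we construct Winfree models, with exactly the same coupling function, that have no SCPS near the wave on infinitely many intervals of the coupling. The feedback turns out to be much stronger than the tongue itself, and its sign is set by a harmonic that averaging discards. We also prove that these gaps are as large as possible on the exponential scale. The exponentially small terms are extracted from complex singularities of the averaged motion, an idea borrowed from the theory of separatrix splitting \cite{DS}.

Section II defines the models and the regimes. Section III states the result. Section IV derives the gaps from a resonant normal form, and Sec.~V lists some open problems. The supporting proofs and the upper bound are given in four appendices.

\section{Models and dynamical regimes}

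Phases are taken modulo $2\pi$, the natural frequency is $1$, and $g>0$. We write $F=\sum_kF_k\ee^{\ii k\phi}$ for Fourier series and $\langle\cdot\rangle$ for the mean over a period. The norm $\|\cdot\|$ is the supremum norm.

\subsection{The two model classes}

In the thermodynamic limit the population is a probability measure $\mu_t$, carried along by the single-oscillator flow. In the Winfree model this flow is
\begin{equation}\label{win}
\dot\phi=1+g\,\Gamma(\phi)E\;,\qquad E=\int S\,\dd\mu_t\;.
\end{equation}
Its average is the Kuramoto-Daido model
\begin{equation}\label{kd}
\dot\phi=1+g\int G(\phi-\phi')\,\dd\mu_t(\phi')\;,\qquad G_k=\Gamma_k\bar S_k\;.
\end{equation}
Throughout the paper
\begin{equation}\label{class}
\Gamma=2\Re\big(\Gamma_1\ee^{\ii\phi}+\Gamma_2\ee^{2\ii\phi}\big),\qquad
S=2\Re\big(S_1\ee^{\ii\phi}+S_2\ee^{2\ii\phi}+S_3\ee^{3\ii\phi}\big),
\end{equation}
with coefficients independent of $g$. Thus $G$ is biharmonic and does not depend on $S_3$.

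\subsection{Periodic states}

A \emph{periodic state} is a solution $\mu_t$ of Eq.~(\ref{win}) with period $2\pi/\Omega$. No regularity of the measure is assumed. We speak of \emph{SCPS} if $\mu_t$ has a density and $E$ is not constant. The mean frequency of the oscillators is denoted by $\omega$.

Put $s=\Omega t$, $\theta=\phi-s$, $\gamma=g/\Omega$ and $\lambda=(1-\Omega)/g$. Then, without any approximation,
\begin{equation}\label{rot}
\frac{\dd\theta}{\dd s}=\gamma\,[\lambda+\Gamma(s+\theta)E(s)]\;,\qquad \frac1g=\frac1\gamma+\lambda\;,
\end{equation}
and self-consistency reads $E(s)=\int S(s+\theta)\,\dd\mu_s(\theta)$.

\subsection{Rotating waves}

In model (\ref{kd}) SCPS is a rigidly rotating density \cite{PR,CPR}. In the frame of frequency $1-g\lambda$ the velocity is $gv(\theta)$, where $v=\lambda+2\Re(v_1\ee^{\ii\theta}+v_2\ee^{2\ii\theta})$ is nonconstant and has no real zero. The density is $\eta/(2\pi v)$, with $\eta=\langle1/v\rangle^{-1}$, and self-consistency becomes
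\begin{equation}\label{wave}
v_k=G_kY_k\quad(k=1,2)\;,\qquad \eta/v=\sum_nY_n\ee^{\ii n\theta}\;.
\end{equation}
Since $g$ has dropped out, a wave exists for all couplings at once, with $\omega-\Omega=g\eta$.

These are four real equations for five real unknowns $(\lambda,v_1,v_2)$. We call a wave \emph{nondegenerate} if the shift of $\theta$ spans the kernel of their linearization. Appendix~\ref{A} parametrizes all waves and shows that the nondegenerate ones are generic. One example is $G_1=-5/4+\ii$, $G_2=-(12+8\ii)/13$, which has a nondegenerate wave with $Y_1=1/2$ and $\eta=9/16$.

From now on a nondegenerate wave is fixed. Its value of $\lambda$ is denoted by $\lambda^0$, and its field is $E^0(s)=\sum_mS_m\bar Y_m\ee^{\ii ms}$. An oscillator drifts through the wave along $\theta=H(g\eta t)$, where
\begin{equation}\label{H}
H'=v(H)/\eta\;,\qquad H(\psi+2\pi)=H(\psi)+2\pi\;.
\end{equation}
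Let $\sigma$ be the largest number such that $H$ is holomorphic in $|\Im\psi|<\sigma$. It is finite (Appendix~\ref{A}). We also set $q=\operatorname{sgn}\eta$.

\section{Comparison of the two models}

A periodic state of the Winfree model is said to be \emph{near the wave} if, for some origin of time,
\begin{equation}
|\lambda-\lambda^0|+\|E-E^0\|\le\delta_0\;.
\end{equation}
Here $\delta_0$ is sufficiently small but independent of $g$. Only the field and its frequency are constrained, not the distribution. Let $\mathcal B$ be the set of couplings for which there is no SCPS near the wave, and let $|\cdot|$ denote outer Lebesgue measure.

\begin{theorem}
Fix a nondegenerate wave of a biharmonic model (\ref{kd}), and any $\Gamma_k$, $S_k$ with $\Gamma_k\bar S_k=G_k$ for $k=1,2$. There is an open sector of a disc, with vertex at $S_3=0$, such that the following holds for the model (\ref{win}), (\ref{class}) whenever $S_3$ lies in it. There are $c_0>0$ and couplings $g_p$, defined for all large integers $p$, with $1/g_p=|\eta|p+O(1)$ and these properties.
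\begin{enumerate}
\item[(i)] If $|g-g_p|\le c_0p^{-3/2}\ee^{-\sigma p}$, there is no SCPS near the wave. Every periodic state near the wave consists of at most $2p$ point clusters and has $\omega/\Omega=1+q/p$.
\item[(ii)] If $|g-g_p|\le c_0p^{-1/2}\ee^{-\sigma p}$, there is a periodic state near the wave that has this frequency ratio and consists of $p$ equal clusters.
\item[(iii)] The exceptional set satisfies
\begin{equation}\label{rate}
\lim_{g\to0}\;g\ln|\mathcal B\cap(0,g)|=-\sigma/|\eta|\;.
\end{equation}
\end{enumerate}
The upper bound contained in Eq.~(\ref{rate}) holds for every $S_3$, including $S_3=0$.
\end{theorem}

Thus the averaged model predicts the existence of SCPS correctly outside an exponentially small set of couplings. Within the class (\ref{class}) this set cannot be removed, and its exponent cannot be improved for any nondegenerate wave.

Nor can the gaps be recovered by refining the reduction. Suppose that smooth shift-invariant terms of order $g^2$ are added to Eq.~(\ref{kd}), pairwise or not. A rotating wave still solves a stationary equation, which is a small perturbation of Eq.~(\ref{wave}). By nondegeneracy and the implicit function theorem, it exists for every small $g$.

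\section{Partial synchronization near a resonance}

Below, $O(\cdot)$ and $o(\cdot)$ refer to $p\to\infty$ for a fixed model. They are uniform in time, in the measure, and in the parameter $\beta$ introduced next.

\subsection{The normal form}

We first regard $E$ in Eq.~(\ref{rot}) as a prescribed force. Set
\begin{equation}\label{scal}
\eps=q/p\;,\qquad \gamma=\eps(1+\eps c)/\eta\;,\qquad\lambda=\lambda^0+\eps\ell\;,\qquad E=E^0+\eps e\;.
\end{equation}
The parameter $\beta=(c,\ell,e)$ lies in $\mathbb R^2\times X$, where $X$ is the space of real continuous $2\pi$-periodic functions with $e_1/E^0_1$ real. This condition fixes the origin of time. The coupling $g$ is a function of $\beta$ by Eq.~(\ref{rot}).

\begin{proposition}\label{P1}
For any $S_3$ there are constants $\lambda_\infty$, $K$ and a bounded closed convex set $\mathcal U\subset\mathbb R^2\times X$ such that the following holds for large $p$.

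(a) A periodic state near the wave whose coupling lies in
\[
J_p=\{g:\ \big|1/g-|\eta|p-\lambda_\infty\big|\le0.6|\eta|\}
\]
has $\beta\in\mathcal U$, after a shift of time.

(b) For $\beta\in\mathcal U$, a change of variable $\theta=\Phi(x,s)$, analytic in $x$ and $C^1$ and periodic in $s$, turns Eq.~(\ref{rot}) into
\begin{equation}\label{nf}
\frac{\dd x}{\dd s}=\varpi+\mathcal R(x,s)\;,\qquad
\mathcal R=\frac{2\Re\big(r\ee^{\ii(px-qs)}\big)+\mathcal R_1}{1+\mathcal R_2}\;.
\end{equation}
Here $\varpi=\eps+\eps^2d$, and the numbers $d(\beta)$, $r(\beta)$ obey $|d|\le0.8$ and $r=O(\ee^{-\sigma p})$. On each fixed strip $|\Im x|\le\sigma_0<\sigma$ one has $\mathcal R_1=O(\ee^{-3(\sigma-\sigma_0)p/2})$ and $\mathcal R_2=o(1)$. The coefficients of $S(s+\Phi)=\sum_n\mathcal S_n(s)\ee^{\ii nx}$ obey both
\begin{equation}\label{Sn}
\mathcal S_n=O(\ee^{-\sigma|n|/2})\quad\text{and}\quad\mathcal S_n=O\big(p^{1/2}\ee^{-(\sigma-K/p)|n|}\big)\;.
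\end{equation}
The bounds on $r$, $\mathcal R_{1,2}$ and $\mathcal S_n$ also hold for their derivatives in $\beta$.

(c) The map $\mathcal F_p(\beta)=\big((E-\mathcal S_0)/\eps,\;d\big)$ is bi-Lipschitz on $\mathcal U$, uniformly in $p$. Its image contains a fixed neighbourhood of $\{0\}\times[-0.7,0.7]$. The coupling $g_p$ at its zero obeys $1/g_p=|\eta|p+\lambda_\infty+o(1)$. If $\mathcal F_p(\beta)=(f,d)$, then
\begin{equation}\label{y}
y(\beta):=\frac1\eta\Big(\frac1{g_p}-\frac1g\Big)=d-\mathcal Tf+o(|d|+\|f\|)\;.
\end{equation}
Here $\mathcal Tf=\Re(T_1f_1+T_2f_2)$, the constants $T_k$ do not depend on $p$ or $S_3$, and $T_2\ne0$.
\end{proposition}

The proof is in Appendix~\ref{B}. Two exponentially small quantities matter. The coefficient $r$ describes how the field imprints a $p$th harmonic on the population, and $\mathcal S_p$ describes how that harmonic acts back on the field. Both are computed in Appendix~\ref{C}.

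\begin{proposition}\label{P2}
For $S_3$ in a suitable sector there is $W=W(\beta,p)>0$, with $\ln W=-\sigma p+O(1)$, such that
\[
|r|=p^{-5/2}W[r_0+o(1)]\;,\qquad
\eps^{-1}\mathcal S_p(s)\,\ee^{\ii(qs-\arg r)}=p^{3/2}W[\mathcal N(s)+o(1)]\;.
\]
The constant $r_0>0$ and the function $\mathcal N$ are independent of $p$ and $\beta$. For complex $Z$ one has $\mathcal T[2\Re(Z\mathcal N)]=\Re(\Theta Z)$, where $\Theta\ne0$ and $|\arg\Theta|<\pi/8$.
\end{proposition}

We shall also use two elementary facts. If the map $x\mapsto x+2\pi\varpi+Q(x)$ preserves a probability measure $\mu$, the moments $m_n=\int\ee^{\ii nx}\dd\mu$ satisfy
\begin{equation}\label{mom}
(\ee^{-2\pi\ii n\varpi}-1)\,m_n=\int\ee^{\ii nx}(\ee^{\ii nQ}-1)\,\dd\mu\;,\qquad
|m_n|\le\frac{|n|\,\|Q\|}{4\operatorname{dist}(n\varpi,\mathbb Z)}\;.
\end{equation}
Next, let $\varpi=\eps+\eps^2d$ with $d$ complex and $|d|\le0.8$. For integers $j$ and $|n|\le3p/2$, and $p$ large,
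\begin{equation}\label{div}
|j+n\varpi|\ge|pj+qn|/(6p)\;.
\end{equation}
Indeed, $p(j+n\varpi)=l+nd/p$ with $l=pj+qn$. The last term is at most $1.2$ in modulus, and at most $0.8(1+1/p)$ when $|l|=1$.

\subsection{Balance between detuning and feedback}

Let $S_3$ lie in the sector. Consider the flow (\ref{nf}), temporarily with a free frequency $\varpi=\eps+|r|\Delta$, where $p^2|r\Delta|\le0.8$. For a periodic family $\mu_s$ carried by this flow, put
\begin{equation}\label{f}
f(s)=\eps^{-1}\sum_{n\ne0}\mathcal S_n(s)\,m_n(s)\;.
\end{equation}
The family is a periodic state with parameter $\beta$ when
\begin{equation}\label{sc}
\mathcal F_p(\beta)=\big(f,\;p^2(\varpi-\eps)\big)\;,
\end{equation}
and every periodic state with $\beta\in\mathcal U$ arises in this way.

The resonant phase $\chi=px-qs+\arg r$ obeys
\begin{equation}\label{adler}
\frac{\dd\chi}{\dd s}=p|r|\,[\Delta+2\cos\chi+o(1)]\;.
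\end{equation}
By Cauchy's estimate, the derivative of the error with respect to $\chi$ is also $o(1)$. Let $Z$ be the time average of $Z(s)=\int\ee^{\ii\chi}\dd\mu_s$. Equation (\ref{adler}) gives $Z(s)=Z+O(|Z|/p+p|r|)$.

Apply Eq.~(\ref{mom}) to the map from time $s$ to $s+2\pi$, for which $Q=O(|r|)$. It gives $m_n=O(p|r|)$ for $0<|n|\le p/2$. Together with Eq.~(\ref{div}), it gives $m_n=O(p^2|r|)$ for $p/2<|n|\le3p/2$, $|n|\neq p$. For larger $|n|$ we use $|m_n|\le1$. By Eq.~(\ref{Sn}), the terms with $|n|\ne p$ therefore contribute $O(p^2|r|)$ to $f$, and
\[
f=p^{3/2}W\,[2\Re(Z\mathcal N)+o(|Z|)]+O(p^{-1/2}W)\;.
\]
By Eq.~(\ref{y}), the value of $y$ at the point $\mathcal F_p^{-1}(f,p^2|r|\Delta)$ satisfies
\begin{equation}\label{master}
\frac yW=p^{-1/2}\big[(r_0+o(1))\Delta+O(1)\big]-p^{3/2}\big[\Re(\Theta Z)+o(|Z|)\big]\;.
\end{equation}
The first term is the detuning felt by a single oscillator. The second is the feedback of the population.

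\subsection{The gaps}

Suppose first that $|\Delta|$ stays below a constant smaller than $2$. Take narrow bands in $\chi$ around the two simple zeros of $\Delta+2\cos\chi$. For large $p$, all orbits outside the bands pass from the repelling band to the attracting one. At a given time each band consists of $p$ arcs. The $p$th iterate of the period map contracts each attracting arc into itself, and its inverse does the same to each repelling arc. Hence there are just two cycles of $p$ points, and they carry every invariant measure. Along them $\chi$ is bounded, so that $\omega/\Omega=1+q/p$.

If statement (i) were false, there would thus be a sequence of periodic states with
\[
p\to\infty\;,\qquad y=o(p^{1/2}W)\;,\qquad\Delta\to\Delta_\infty\;,\qquad 2\le|\Delta_\infty|\le\infty\;.
\]
We claim that $\Delta Z$ tends to a negative real number. Let $\bar\mu$ be the time-averaged distribution of $\chi$. Periodicity and Eq.~(\ref{adler}) give
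\begin{equation}\label{weak}
\int F'(\chi)(\Delta+2\cos\chi)\,\dd\bar\mu=o(1)
\end{equation}
for each smooth periodic $F$.

If $\Delta_\infty$ is finite, every limit of $\bar\mu$ is invariant under the velocity $\Delta_\infty+2\cos\chi$. For $|\Delta_\infty|>2$ it has density proportional to $1/|\Delta_\infty+2\cos\chi|$. For $|\Delta_\infty|=2$ it is the point mass at the double zero. In both cases
\[
\Delta Z\to-\tfrac12|\Delta_\infty|\big(|\Delta_\infty|-\sqrt{\Delta_\infty^2-4}\big)<0\;.
\]
If $\Delta_\infty$ is infinite, the choice $F=\ee^{2\ii\chi}$ shows that $\int\ee^{2\ii\chi}\dd\bar\mu\to0$. The choice $F=\ee^{\ii\chi}$ then gives $\Delta Z\to-1$. The claim is proved.

Since $\Re\Theta>0$, both leading terms in Eq.~(\ref{master}) have the sign of $\Delta$. For some $c_1>0$,
\begin{equation}
\frac{|y|}W\ge c_1\Big(p^{-1/2}|\Delta|+\frac{p^{3/2}}{|\Delta|}\Big)-O(p^{-1/2})\ge c_1p^{1/2}\;.
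\end{equation}
This contradiction proves (i).

The inequality displays the mechanism. As the population approaches the resonance, it develops a $p$th harmonic of size $1/|\Delta|$, and this harmonic moves the required coupling away from $g_p$. Without feedback, the tongue $|\Delta|<2$ would have width of order $p^{-5/2}\ee^{-\sigma p}$ in $g$. The gap is wider by a factor of order $p$ at least.

\subsection{Locked clusters}

For $\beta\in\mathcal U$ and $|\Delta|\le\sqrt2$, put equal masses on the $p$ points of the attracting cycle. The resulting $f$ is exponentially small and depends continuously on $(\beta,\Delta)$. For fixed $p$ it is bounded in $C^1$, so it ranges in a compact set. Given a target value $y_0$, define
\[
\hat\beta=\mathcal F_p^{-1}(f,p^2|r|\Delta)\;,
\]
and let $\hat\Delta$ be the point of $[-\sqrt2,\sqrt2]$ closest to $\Delta+y_0-y(\hat\beta)$. By Schauder's theorem the map $(\beta,\Delta)\mapsto(\hat\beta,\hat\Delta)$ has a fixed point.

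At $\Delta=\pm\sqrt2$, the number $\mp Z$ has modulus $1+o(1)$ and argument at most $\pi/4+o(1)$ in absolute value. As $|\arg\Theta|<\pi/8$, Eq.~(\ref{master}) gives $\pm y(\hat\beta)\ge c_2p^{3/2}\ee^{-\sigma p}$ with $c_2>0$. If $|y_0|$ is smaller than this bound, the fixed point has $|\Delta|<\sqrt2$, and hence $y(\beta)=y_0$. It also satisfies Eq.~(\ref{sc}). This proves (ii).

The lower bound in (iii) follows from (i), because $(0,g)$ contains a gap with $p=1/(|\eta|g)+O(1)$. The upper bound is proved in Appendix~\ref{D}.

\section{Summary and open problems}

We have determined how far the correspondence of Ref.~\cite{PR} extends for the existence of SCPS in the class (\ref{class}). A nondegenerate Kuramoto-Daido wave has a Winfree counterpart for all small couplings outside an exponentially small set. For suitable forcing functions this set contains infinitely many intervals, where only locked clusters remain among the nearby periodic states. Its exponent $\sigma/|\eta|$ is then exact. The absence of locking is therefore not a consequence of self-consistency alone.

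The theorem concerns periodic states near the wave. It does not address their stability, states far from the wave, or fields with a longer period or none. It would be interesting to know whether a smooth initial distribution actually collapses onto clusters when $g$ lies in a gap.

For $S_3=0$ the leading feedback term vanishes, and we have not decided whether gaps occur. Finally, the proof relies on analyticity. It says nothing about the LIF model and its reductions in Ref.~\cite{PR}, whose coupling function is not smooth at the reset point.

\appendix

\section{Waves of the biharmonic model}\label{A}

\subsection{Parametrization}

We use the classical Fej\'er-Riesz factorization and the Yule-Walker relations that follow from it. With $u=\ee^{\ii\theta}$, write $v=C|1-z'u-zu^2|^2$, where the polynomial has no zero in $|u|\le1$. The product of this polynomial with $\eta/v$ has no positive harmonics and has mean $\eta/C$. Hence
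\[
Y_n=z'Y_{n-1}+zY_{n-2}\quad(n\ge1)\;,\qquad \eta/C=1-z'\bar Y_1-z\bar Y_2\;.
\]
Choose the origin so that $Y_1=R\in[0,1)$, the Kuramoto order parameter. Then $z'=R(1-z)$, and
\begin{align}
Y_2&=1-(1-R^2)(1-z)\;,& Y_3&=R[1-(1-R^2)(1-z)^2]\;,\nonumber\\
v_1&=-CR(1-2z+|z|^2)\;,& v_2&=-Cz\;,\qquad \eta=C(1-R^2)(1-|z|^2)\;.\label{par}
\end{align}
All $C\ne0$, $0\le R<1$ and $|z|<1$ are admissible. Indeed, the polynomial equals $(1-Ru)-zu(u-R)$, and $|u-R|\le|1-Ru|$ in the disc.

A nondegenerate $v$ is not even about any point. Suppose that it were. If $Y_2=0$, then $v_2=0$, so $z=0$, $R=0$, and $v$ is constant. Thus $Y_2\ne0$ and $G_2$ is real. If $R\ne0$, then $G_1$ is real too, and the linearization maps the three-dimensional space of even perturbations into $\mathbb R^2$. If $R=0$, it maps the two-dimensional space of even $\pi$-periodic perturbations into $\mathbb R$. Either way there is an even null vector, whereas the shift mode is odd.

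It follows that $R>0$ and $\Im z\ne0$. By Eq.~(\ref{par}),
\begin{equation}\label{nonzero}
v_1,\ v_2,\ Y_1,\ Y_2,\ Y_3\ne0\;,
\end{equation}
and so $\Gamma_k,S_k\ne0$ for $k=1,2$. Equation (\ref{wave}) becomes
\[
G_1=-C(1-2z+|z|^2)\;,\qquad -C/G_2=1+R^2(1-z)/z\;.
\]
A variation that preserves $G_1$ has $\delta z=(\delta C/C)(1-z)^2/[2\Re(1-z)]$. It also preserves $G_2$ if
\[
\delta(R^2)=\frac{\delta C}C\Big[\frac z{1-z}+R^2+\frac{R^2(1-z)}{2z\Re(1-z)}\Big]\;.
\]
Taking imaginary parts, we see that a wave with $R>0$ and $\Im z\neq0$ is nondegenerate exactly when $R^2|1-z|^2\ne2|z|^2\Re(1-z)$.

Near such a wave, $\eta$ is a smooth function of $(G_1,G_2)$. Varying $R$ at fixed $C$ and $z$ preserves $G_1$ and changes $\eta$ at first order. Therefore \emph{the differential of $\eta$ with respect to $G_2$ is not zero}.

\subsection{Complex singularities}

The function $u(\psi)=\ee^{\ii H(\psi)}$ solves $u'=\ii uv/\eta$, where now
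\[
v(u)=C\prod_{j=1,2}(1-w_ju)(1-\bar w_j/u)\;,\qquad0<|w_j|<1\;.
\]
The ratio $w_2/w_1$ is not real, for otherwise $v$ would be even about some point. At $u=1/w_1$,
\[
\Im(u\,\partial_uv)=C(1-|w_1|^2)^2\Im(w_2/w_1)\ne0\;,
\]
and likewise at $1/w_2$. The form $\dd\psi=\eta\,\dd u/(\ii uv)$ is regular at infinity and has just these two poles in $|u|>1$. Its periods around them are not real, and their sum is $\pm2\pi$.

As $\Im\psi$ decreases from $0$, $u$ moves with velocity $uv/\eta$, which points outward on the unit circle. So $|u|>1$ below the real axis. The zeros of $v$ are equilibria and are never reached. Continuation can therefore fail only through $u\to\infty$.

Suppose that $\sigma=\infty$. Then $1/u$ is a bounded holomorphic function of $\ee^{-\ii\psi}$ in the punctured disc. As $\Im\psi\to-\infty$, either $u\sim\text{const}\cdot\ee^{\ii n\psi}$ or $u-u_\infty\sim\text{const}\cdot\ee^{-\ii n\psi}$, with $n\ge1$. The first case contradicts $u'/u=\ii v/\eta\to\infty$. In the second, $u_\infty$ is a zero of $v$ at which $u\,\partial_uv=-n\eta$ is real, which is also impossible.

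Hence $\sigma<\infty$, and $u=\infty$ at some $\psi_*$ with $\Im\psi_*=-\sigma$. Integrating $\dd\psi$ from infinity and inverting gives a convergent series
\begin{equation}\label{sing}
1/u=\kappa\tau+O(\tau^2)\;,\qquad\tau=(\psi-\psi_*)^{1/2}\;,\qquad\kappa^2=-2\ii v_2/\eta\;.
\end{equation}
In particular such points are isolated. Between two consecutive ones on the line $\Im\psi=-\sigma$, $u$ traces a simple loop through infinity. The integral of $\dd\psi$ along it lies in $(0,2\pi]$ and equals, up to sign, a sum of enclosed periods. It must be $2\pi$. Thus, modulo $2\pi$, \emph{$\psi_*$ and $\bar\psi_*$ are the only singular points in $|\Im\psi|\le\sigma$}.

\section{Proof of Proposition \ref{P1}}\label{B}

\subsection{First-order averaging}

For $(\lambda,E)$ near $(\lambda^0,E^0)$ define the velocity $\tilde v=\lambda+\langle\Gamma(s+\theta)E(s)\rangle_s$ and $\tilde\eta=\langle1/\tilde v\rangle^{-1}$. Let $\mathcal K(\lambda,E)=\langle S(s+\theta)\tilde\eta/\tilde v\rangle_\theta$ be the field produced by the corresponding stationary density. Then $E^0=\mathcal K(\lambda^0,E^0)$, and the derivative $\mathcal K'$ at this point has finite rank. The equation
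\begin{equation}\label{lin}
e-\mathcal K'(\ell,e)=f
\end{equation}
implies $\delta v_k=G_k\delta Y_k+\Gamma_k\bar f_k$ for $k=1,2$. For $f=0$, nondegeneracy leaves only the time shift, which is excluded from $X$. By the Fredholm alternative, Eq.~(\ref{lin}) has a unique solution in $\mathbb R\times X$ for each continuous $f$.

Define $\mathcal Tf=\delta\eta/\eta$ for this solution. The term $\Gamma_k\bar f_k$ acts as a change $\delta G_k=\Gamma_k\bar f_k/Y_k$. So $\mathcal T$ has the stated form and is independent of $S_3$, and $T_2\ne0$ by Appendix~\ref{A}.

Now take a periodic state near the wave. A time shift of size $O(\delta_0)$ makes $E-E^0\in X$. In the coordinate $\int\tilde\eta\,\dd\theta/\tilde v$, the period map is a rotation by $2\pi\gamma\tilde\eta$ up to $O(\gamma^2)$. By Eq.~(\ref{mom}), the moments with $0<|n|\le1/(2\gamma|\tilde\eta|)$ are $O(\gamma)$. Since $S$ is analytic in this coordinate, $E=\mathcal K(\lambda,E)+O(\gamma)$. For small $\delta_0$ the inverse function theorem gives $|\lambda-\lambda^0|+\|E-E^0\|=O(g)$. Hence $\beta$ is bounded whenever $1/g-|\eta|p$ is.

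\subsection{Second-order averaging}

Let $\beta$ range over a bounded set of the complexified space. With $\theta=H(\psi)$, Eq.~(\ref{rot}) becomes $\dd\psi/\dd s=\eps A$, where
\[
A=(1+\eps c)\,\frac{\lambda+\Gamma(s+H)E(s)}{v(H)}=A_0+\eps A_1+\eps^2A_2\;.
\]
Here $A_0$ is independent of $\beta$ and $\langle A_0\rangle_s=1$. Also $\langle A_1\rangle_s=c+\delta v/v$, with $\delta v=\ell+\langle\Gamma e\rangle_s$. Primes now denote derivatives in the phase. Define $h=U(\psi,s)+V(\psi)$ and the number $d_0$ by
\[
\partial_sU=A_0-1,\quad\langle U\rangle_s=0,\qquad V'=\langle A_0'U+A_1\rangle_s-d_0,\quad\langle V\rangle=0,
\]
where $d_0$ is chosen to make $V$ periodic.

The functions $A_j$ and $U$ are combinations of the five functions $u^k/v(u)$, $|k|\le2$, with bounded coefficients. These five are regular at $u=0$ and $u=\infty$. They are therefore power series in $\tau$ near $\psi_*$, and similarly near $\bar\psi_*$. The same holds for $V$, since $\dd\psi=2\tau\,\dd\tau$. Let $\rho$ be the distance to the singular points. Then $A_j$ and $h$ are bounded in the closed strip, and their $n$th derivatives are $O(\rho^{1/2-n})$ for $n\ge1$.

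Put $\psi=\xi+\eps h(\xi,s)$. Then $\dd\xi/\dd s=\eps+D$, where
\begin{equation}\label{Dexact}
(1+\eps h')D=\eps\,[A(\xi+\eps h,s)-A_0-\eps h']\;.
\end{equation}
Fix $K>2\sup|h|+3$. On $|\Im\xi|\le\sigma-(K-1)/p$, Taylor's formula gives
\begin{equation}\label{Dest}
D=\eps^2B+O(p^{-3}\rho^{-3/2})\;,\qquad D=O(p^{-2}\rho^{-1/2})\;,\qquad D'=O(p^{-2}\rho^{-3/2})\;.
\end{equation}
Here $B=A_0'h+A_1-h'$, and by construction $\langle B\rangle_s=d_0$.

For real $\beta$, the period map in $\xi$ is thus a rotation by $2\pi(\eps+\eps^2d_0)$ up to $O(p^{-3})$. By Eq.~(\ref{mom}), the moments in $\xi$ with $0<|n|\le p/3$ are $O(p^{-2})$. A periodic state therefore has
\[
e=\mathcal L(\beta)+O(1/p)\;,\qquad\mathcal L(\beta)=\langle S'(s+H)H'h\rangle_\psi\;.
\]

The map $\mathcal F_\infty=(e-\mathcal L,d_0)$ is affine in $\beta$. The linear part of $d_0$ is $c+\langle\delta v/v\rangle_\psi=c+\delta\eta/\eta$. That of $V$ solves $V'=\delta v/v-\delta\eta/\eta$, which says that $H'V$ is the variation of a solution of Eq.~(\ref{H}). The linear part of $\mathcal F_\infty$ is consequently
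\begin{equation}\label{Flin}
(c,\ell,e)\mapsto\big(e-\mathcal K'(\ell,e),\;c+\delta\eta/\eta\big)\;.
\end{equation}
It is invertible, and the preimage of $(f,d)$ has $c=d-\mathcal Tf$.

Let $\beta_\infty$ be the zero of $\mathcal F_\infty$, with first component $c_\infty$, and set $\lambda_\infty=\lambda^0-\eta c_\infty$. Equations (\ref{rot}) and (\ref{scal}) give
\begin{equation}\label{gc}
1/g=|\eta|p+\lambda^0-\eta c+O(1/p)\;,
\end{equation}
where the error is also $O(1/p)$ after differentiation in $\beta$. A periodic state with $g\in J_p$ thus has $\beta=\beta_\infty+(d_0,0,0)+O(1/p)$ and $|d_0|\le0.6+O(1/p)$.

Consider the segment $\beta_\infty+[-0.7,0.7]\times\{(0,0)\}$. Let $\mathcal U_{\mathbb C}$ be the set of complex points within a fixed distance of it, so small that $|d_0|\le0.75$ there. Let $\mathcal U$ be the closed set of real points within half that distance. This proves (a).

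\subsection{Removal of the nonresonant modes}

Let $\beta\in\mathcal U_{\mathbb C}$. Let $\Pi$ project on the modes $\ee^{\ii(nx+js)}$ with $|n|\le3p/2$, except $(n,j)=(0,0)$ and $\pm(p,-q)$. We seek $\xi=x+k(x,s)$, and $\varpi=\eps+\eps^2d$, such that
\begin{equation}\label{fix}
k=(\partial_s+\varpi\partial_x)^{-1}\Pi\tilde D\;,\qquad d=\eps^{-2}\langle\tilde D\rangle_{x,s}\;,\qquad\tilde D=D(x+k,s)\;.
\end{equation}
We work with $|d|\le0.8$ and with functions $k$, holomorphic in $x$ and continuous in $s$, that satisfy $\|k\|\le1/p$ on $|\Im x|\le\sigma-K/p$.

Let $\|F\|_1$ be the $L^1$ norm over a period of the two boundary lines, maximized over $s$. The Fourier coefficients in $x$ obey $|F_n(s)|\le\|F\|_1\ee^{-(\sigma-K/p)|n|}$. Equation (\ref{div}) and the Cauchy-Schwarz inequality in $j$ give
\begin{equation}\label{inv}
\|(\partial_s+\varpi\partial_x)^{-1}\Pi F\|\le\text{const}\sum_{|n|\le3p/2}\frac{p\,\|F\|_1}{1+\operatorname{dist}(n,p\mathbb Z)}=O(p\ln p)\,\|F\|_1\;.
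\end{equation}

By Eq.~(\ref{Dest}), $\|D-\eps^2B\|_1=O(p^{-5/2})$. The term $\eps^2B$ needs a separate estimate. One integration by parts, at distance $1/|n|$ from the singularity, gives $B_n(s)=O((1+|n|)^{-1/2}\ee^{-\sigma|n|})$. Moreover $\Pi B$ has no modes with $j=0$. Its divisors for $|n|\le p/2$ are thus bounded below, and these modes contribute $O(p^{-3/2})$ to $k$. The other modes contribute $O(p^{-5/2}\cdot p\ln p)$, as in Eq.~(\ref{inv}). So the image of $k=0$ under Eq.~(\ref{fix}) is $O(p^{-3/2}\ln p)$.

A change $\delta k$ alters $\tilde D$ by $O(p^{-3/2})\|\delta k\|$ in the norm $\|\cdot\|_1$. It therefore alters the new $k$ by $O(p^{-1/2}\ln p)\|\delta k\|$. The new $d$, evaluated on the real axis, equals $d_0+O(1/p)$ and changes by $O(\|\delta k\|)$. Finally, differentiation in $d$ multiplies each term of the absolutely convergent sums above by $-n\eps^2/(j+n\varpi)$, whose modulus is at most $9$.

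Hence Eq.~(\ref{fix}) is a contraction for the norm $p\|k\|+|d|$. Its solution is holomorphic in $\beta$, real for real $\beta$, and $C^1$ in $s$. It satisfies
\begin{equation}\label{k}
\|k\|=O(p^{-3/2}\ln p)\;,\qquad d=d_0+O(1/p)\;.
\end{equation}

Substitution gives Eq.~(\ref{nf}). There $r$ is the $(p,-q)$ coefficient of $\tilde D$, $\mathcal R_1$ is the part of $\tilde D$ with $|n|>3p/2$, and $\mathcal R_2=\partial_xk$. Their bounds follow from $\|\tilde D\|_1=O(p^{-2})$ and Eq.~(\ref{k}). By Eq.~(\ref{sing}), $S(s+\Phi)=O(\rho^{-3/2})$, which yields Eq.~(\ref{Sn}). Cauchy's estimate on $\mathcal U_{\mathbb C}$ gives the bounds on the derivatives in $\beta$. This proves (b).

Equation (\ref{k}) also shows that $\mathcal F_p-\mathcal F_\infty=O(p^{-1/2}\ln p)$ on $\mathcal U_{\mathbb C}$. The derivative of $\mathcal F_p$ thus converges to the map (\ref{Flin}), uniformly on $\mathcal U$. The inverse function theorem and Eq.~(\ref{gc}) now give (c).

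\section{Proof of Proposition \ref{P2}}\label{C}

Both quantities follow from one formula. Let $F(\psi,s)$ be periodic and holomorphic in the strip. Suppose that it is $O(\rho^{-3/2})$ and equals $F_*(s)\tau^{-3}+O(\tau^{-2})$ near $\psi_*$. Compose it with a holomorphic change of variable $\psi=x+\eps h(x,s)+o(1/p)$. The $p$th Fourier coefficient in $x$ is then
\begin{equation}\label{darb}
I\,p^{1/2}\ee^{-\ii p\psi_*}\big[F_*(s)\,\ee^{\ii qh(\psi_*,s)}+o(1)\big]\;,\qquad
I=\frac1{2\pi}\int_{\Im\zeta=1}\zeta^{-3/2}\ee^{-\ii\zeta}\dd\zeta\;.
\end{equation}
To see this, integrate along $x=\psi_*+\zeta/p$ with $\Im\zeta=K$. There $p^{-3/2}F$ is $O(|\zeta|^{-3/2})$ and converges to $F_*(s)[\zeta+qh(\psi_*,s)]^{-3/2}$, uniformly for bounded $\zeta$. Dominated convergence and a shift of $\zeta$ give Eq.~(\ref{darb}). By Laplace inversion, $|I|=2/\sqrt\pi$.

Write $\Lambda(s)=s+U(\psi_*,s)$, $\tilde W=\exp[-\ii p\psi_*+\ii qV(\psi_*)]$ and $W=|\tilde W|$. Then $\ln W=-\sigma p+O(1)$, and $\Lambda$ is independent of $\beta$.

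\subsection{The resonant force}

For large $u$ one has $A_0=a(s)+b(s)/u+O(u^{-2})$, where
\[
a=\frac{\ee^{2\ii s}E^0(s)}{E^0_{-2}}=\frac{\dd\Lambda}{\dd s}\;,\qquad
b=a\Big(\frac{\Gamma_1}{\Gamma_2}\ee^{-\ii s}-\frac{v_1}{v_2}\Big)\;.
\]
Therefore
\begin{equation}\label{Lam}
\ee^{\ii q\Lambda}=\ee^{\ii qs}\exp\Big(q\sum_{m\ne0}\frac{a_m}m\,\ee^{\ii ms}\Big)\;.
\end{equation}
Here $a_1\ne0$ and $a_2=0$. The only coefficient with negative index is $a_{-1}=\bar S_3Y_3/(\bar S_2Y_2)$.

By Eqs.~(\ref{Dest}) and (\ref{k}), both $\tilde D-D$ and $\eps h'D$ are $O(p^{-3}\ln p)$ in the norm $\|\cdot\|_1$. Moreover $A_0+\eps h'=1+(\partial_s+\eps\partial_\xi)h$ has no $(p,-q)$ mode. By Eq.~(\ref{Dexact}), $r$ is thus the $(p,-q)$ coefficient of $\eps A(\xi+\eps h,s)$, up to $o(p^{-5/2}W)$.

Integrate twice by parts. The second derivative of $A(\xi+\eps h,s)$ equals $A_0''(\xi+\eps h,s)+O(p^{-1}\rho^{-2})$, and the error is $O(1)$ in the norm $\|\cdot\|_1$. Equation (\ref{darb}) applies to $A_0''$ with $F_*=-\kappa b/4$. It gives
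\begin{equation}\label{r}
r=\tfrac14q\kappa I\,p^{-5/2}\,\tilde W\,[M+o(1)]\;,\qquad
M=\langle b\,\ee^{\ii q\Lambda}\rangle=q\,\frac{\Gamma_1}{\Gamma_2}\,\langle\ee^{-\ii s+\ii q\Lambda}\rangle\;.
\end{equation}
The last equality is an integration by parts in $s$.

At $S_3=0$, Eq.~(\ref{Lam}) gives $M=\Gamma_1/\Gamma_2$ if $q=1$, and $M=-a_1^2\Gamma_1/(2\Gamma_2)$ if $q=-1$. By continuity, $r_0=|\kappa IM|/4$ is positive for all small $S_3$.

\subsection{The feedback}

Apply Eq.~(\ref{darb}) to $S(s+H)$, for which $F_*=S_3\kappa^{-3}\ee^{3\ii s}$. This is allowed because $k=o(1/p)$. Together with Eq.~(\ref{r}), it gives the stated formula for $\mathcal S_p$, with
\[
\mathcal N=C_1S_3\,\ee^{3\ii s+\ii q\Lambda}\;,\qquad C_1=qI\kappa^{-3}\ee^{-\ii\arg(q\kappa IM)}\;.
\]
The constant $C_1$ has a nonzero limit as $S_3\to0$. From the form of $\mathcal T$,
\[
\Theta=\sum_{k=1,2}\big(T_k\mathcal N_k+\bar T_k\mathcal N_{-k}\big)\;.
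\]

We now read the harmonics of $\ee^{3\ii s+\ii q\Lambda}$ from Eq.~(\ref{Lam}). For $q=-1$, harmonic $2$ is $1+O(|S_3|)$, and the harmonics $1,-1,-2$ are $O(|S_3|)$. For $q=1$, harmonic $2$ is $a_{-1}^2/2+O(|S_3|^3)$, and the other three are $O(|S_3|^3)$. Since $T_2\ne0$ and $Y_3\ne0$, there is $C_2\ne0$ such that, as $S_3\to0$,
\[
\Theta\sim C_2S_3\quad(q=-1)\;,\qquad\Theta\sim C_2|S_3|^2\bar S_3\quad(q=1)\;.
\]
In either case $\Theta\neq0$ and $|\arg\Theta|<\pi/8$ on an open sector with vertex at the origin.

\section{Persistence away from the resonances}\label{D}

Here $S_3$ is arbitrary, and only Proposition~\ref{P1} is used. For $0<\alpha<1$, let $\mathcal D$ be the closed set of $\nu$ such that $\operatorname{dist}(n\nu,\mathbb Z)\ge\alpha/n^2$ for all $n\ge1$. Its complement in $[-1,1]$ has measure $O(\alpha)$.

We need Arnold's theorem \cite{Arnold61,Herman} in the following form. Let an analytic circle map have rotation number $\nu\in\mathcal D$, and let it differ from the rotation by at most $\epsilon$ on a fixed complex strip. If $\epsilon/\alpha$ is smaller than a constant depending on the strip, the map is conjugate to the rotation. The conjugacy is analytic and within $O(\epsilon/\alpha)$ of the identity on a strip of half the width. (Only the ratio $\epsilon/\alpha$ enters, because a Newton step replaces $\epsilon$ by $O(\epsilon^2/\alpha)$, divided by the fourth power of the width given up.)

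Fix a small $\sigma_0>0$, and set $\epsilon=\ee^{-(\sigma-\sigma_0)p}$ and $\alpha=\ee^{-(\sigma-2\sigma_0)p}$. Take $\beta\in\mathcal U$ and $\nu\in\mathcal D$ with $p^2|\nu-\eps|\le0.65$. By continuity of the rotation number, the free frequency $\varpi=\nu+O(\epsilon)$ in Eq.~(\ref{nf}) can be chosen so that the rotation number is $\nu$.

The period map, from any initial time, is $P(x)=x+2\pi\varpi+Q(x)$. On $|\Im x|\le\sigma_0/2$, the function $Q$ and its derivatives in $(\beta,\varpi)$ are $O(\epsilon)$. Since $\epsilon/\alpha=\ee^{-\sigma_0p}$, the theorem applies. The invariant measure $\mu$ is therefore unique and has a positive analytic density.

We compare two such maps, $P$ and $\hat P$, by a linear-response argument (cf.~\cite{GS}). For smooth $F$, Fourier series in the linearizing coordinate solve $\Psi\circ P-\Psi=F-\int F\dd\mu$, with $\|\Psi'\|=O(\|F\|_{C^5}/\alpha)$. Integration against $\hat\mu$ gives
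\begin{equation}\label{resp}
\Big|\int F\,\dd(\hat\mu-\mu)\Big|=\Big|\int(\Psi\circ P-\Psi\circ\hat P)\,\dd\hat\mu\Big|=O(\alpha^{-1})\,\|F\|_{C^5}\|P-\hat P\|\;.
\end{equation}

Apply this first to the identity $2\pi(\nu-\varpi)=\int Q\,\dd\mu$. It shows that $\varpi$ is unique, and that $\varpi-\nu$ is Lipschitz in $(\beta,\nu)$ with constant $O(\epsilon/\alpha)$.

Next consider $f$ in Eq.~(\ref{f}). For $0<|n|<p$, express $m_n$ by the identity in Eq.~(\ref{mom}). Its divisor is at least of order $1/p$, and its integrand has $C^5$ norm $O(p^6\epsilon)$. The remaining terms are the integral of $\sum_{|n|\ge p}\mathcal S_n\ee^{\ii nx}$. By Eq.~(\ref{Sn}), this function and its derivative in $\beta$ also have $C^5$ norm $O(p^6\epsilon)$. By Eq.~(\ref{resp}), both $f$ and its Lipschitz constant in $(\beta,\nu)$ are thus bounded by $\epsilon/\alpha$ times a power of $p$.

Equation (\ref{sc}), written as $\beta=\mathcal F_p^{-1}(f,p^2(\varpi-\eps))$, is therefore a contraction on $\mathcal U$. Its solution is an SCPS state near the wave, and is Lipschitz in $\nu$ with constant $O(p^2)$. By Eq.~(\ref{gc}), the corresponding coupling $g(\nu)$ has Lipschitz constant $O(1)$.

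Extend $g(\nu)$ linearly across the intervals missing from $\mathcal D$. By Eq.~(\ref{y}), its values at the two extreme admissible $\nu$ lie on opposite sides of $J_p$. Every point of $\mathcal B\cap J_p$ is then the image of some $\nu\notin\mathcal D$, so that
\[
|\mathcal B\cap J_p|=O(\alpha)=O\big(\ee^{-(\sigma-2\sigma_0)p}\big)\;.
\]
The windows $J_p$ cover all small couplings. Summing over $p\ge1/(|\eta|g)-O(1)$, and then letting $\sigma_0\to0$, gives the upper bound in Eq.~(\ref{rate}). This completes the proof of Theorem 1.

\end{document}
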